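# Complexity Dichotomies for the k-Adaptive ℓ-Most-Vital-Arcs Problem on Acyclic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *k-adaptive ℓ-most-vital-arcs problem* ($\text{AVA}_{k,\ell}$), an interdictor prepares $k$ sets of at most $\ell$ arcs, learns which cost scenario applies, and deletes one prepared set in order to lengthen an evader's shortest $s$-$t$ path. Wrabetz, Lamperski and Prokopyev gave a polynomial-time algorithm for $\ell=1$ on extension-parallel graphs. We determine how far tractability extends among minor-closed classes of acyclic networks, where minors respect the terminals and ignore arc directions. For $\ell=1$, the problem is NP-hard on such a class if the class contains one of four explicit families, and it is polynomial-time solvable otherwise. For every fixed $\ell\ge3$, we prove a similar dichotomy with $\ell+1$ families. For $\ell=2$, we give a polynomial-time algorithm on extension-parallel graphs, on which every fixed $\ell\ge 3$ is NP-hard.

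**Keywords.** Shortest path interdiction, k-adaptive robust optimization, complexity dichotomy, graph minors.

## 1 Introduction

Let $G=(N,A)$ be a directed graph with terminals $s$ and $t$, and let $c^{(1)},\dots,c^{(m)}\in\mathbb{Q}_{\ge0}^{A}$ be cost scenarios. Write $Z_i(G\setminus A')$ for the cost of a shortest $s$-$t$ path in scenario $i$ once the arcs $A'$ are deleted, with value $+\infty$ if no path remains. A *policy* is a set of at most $\ell$ arcs, and $A_\ell$ is the set of all policies. Wrabetz, Lamperski and Prokopyev [13] introduced the problem

$$\max_{A^{(1)},\dots,A^{(k)}\in A_\ell}\ \min_{i\in[m]}\ \max_{j\in[k]}\ Z_i(G\setminus A^{(j)}). \tag{$\text{AVA}_{k,\ell}$}$$

The case $k=m=1$ is the classical most-vital-arcs problem [1]. Throughout, $k$ and $m$ are part of the input.

Three results are proved in [13]. The problem is NP-hard on extension-parallel graphs when $\ell$ is part of the input. It is NP-hard on series-parallel graphs when $\ell=1$. Finally, a greedy algorithm solves it on extension-parallel graphs when $\ell=1$ [13, Theorem 3.1]. We know of no other tractability result for the problem. Our aim is to replace this last theorem by an exact boundary.

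A *network* is an acyclic directed graph with terminals $s\neq t$ in which every node and arc lies on a directed $s$-$t$ path. Parallel arcs are allowed. Its *interior* is $G-\{s,t\}$. Connectivity and cycles always refer to the underlying undirected multigraph. The *cyclomatic number* of a connected graph is the number of arcs outside a spanning tree.

**Definition 1.1.** A network $H$ is a *minor* of a network $G$ if $G$ has disjoint connected node sets $X_v$, one for each node $v$ of $H$, with $s\in X_s$ and $t\in X_t$, such that at least as many arcs join $X_u$ and $X_v$ in $G$ as join $u$ and $v$ in $H$. Directions are ignored. A class of networks is *minor-closed* if it contains all minors of its members.

Let $\circ$ and $\parallel$ denote series and parallel composition, and let the *bundle* $B_n$ consist of $n$ parallel arcs. Define

$$C_n=\underbrace{B_2\circ\dots\circ B_2}_{n},\qquad T_n=B_n\circ B_n\circ B_n,$$

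$$F_n=(\underbrace{C_2\parallel\dots\parallel C_2}_{n})\circ B_n,\qquad F'_n=B_n\circ(\underbrace{C_2\parallel\dots\parallel C_2}_{n}).$$

**Theorem 1.1.** *Let $\mathcal C$ be a minor-closed class of networks. If $\mathcal C$ contains all of one of the families $\{C_n\}$, $\{T_n\}$, $\{F_n\}$, $\{F'_n\}$, then $\text{AVA}_{k,1}$ is NP-hard on $\mathcal C$. Otherwise it is polynomial-time solvable on $\mathcal C$.*

*Extension-parallel* graphs are built from single arcs by parallel compositions and by series compositions with a single arc. They are exactly the networks without a $C_2$ minor (compare [10]). Indeed, neither operation creates this minor. Conversely, if it is absent, each component of the interior has only one arc from $s$ or only one arc to $t$, and induction applies.

Thus [13, Theorem 3.1] treats the networks without a $C_2$ minor. Theorem 1.1 covers, among other classes, all networks without a $C_3$ minor. These include every network whose interior is a forest, so they need not be series-parallel. Excluding only $C_4$ leaves the problem NP-hard.

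For larger budgets and $2\le r\le\ell+1$, let $C_n^{r,\ell}$ be the series composition of $n$ copies of $B_r$, together with $\ell+1-r$ direct arcs from $s$ to $t$.

**Theorem 1.2.** *Fix $\ell\ge3$, and let $\mathcal C$ be a minor-closed class of networks. If $\mathcal C$ contains all $B_n$, or all $C_n^{r,\ell}$ for some $r$, then $\text{AVA}_{k,\ell}$ is NP-hard on $\mathcal C$. Otherwise it is polynomial-time solvable on $\mathcal C$.*

For $\ell=2$ we do not obtain a full dichotomy, but we settle the class studied in [13].

**Theorem 1.3.** *On extension-parallel graphs, $\text{AVA}_{k,\ell}$ is polynomial-time solvable for $\ell\le2$ and NP-hard for every fixed $\ell\ge3$.*

In each family above, the $n$-th member is a minor of the next. Hence a minor-closed class that contains none of the relevant families entirely excludes all their $n$-th members for some $n$. It therefore suffices to prove hardness for each family and to give algorithms for each fixed $n$. Section 2 contains the hardness results. Section 3 gives the algorithm for $\ell=1$, and Section 4 those for larger budgets. Section 5 concludes.

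## 2 Computational complexity of $\text{AVA}_{k,\ell}$

We use two NP-complete problems [6, 7].

VERTEX COVER. *Instance:* an undirected graph $\Gamma=(V,E)$ and an integer $\beta$. *Question:* do some $\beta$ or fewer vertices meet all edges?

TRIANGLE PARTITION. *Instance:* a simple undirected graph $\Gamma=(V,E)$ with $|E|$ divisible by three. *Question:* can $E$ be partitioned into triangles?

The *scenario of* a subgraph $H$ has cost $0$ on $H$ and cost $1$ elsewhere. A policy *serves* this scenario if it meets every $s$-$t$ path of $H$. The optimal value is at least $1$ if some $k$ policies serve all scenarios, and it is $0$ otherwise.

### 2.1 Unit interdiction budget

The case of $\{C_n\}$ below is due to [13, Theorem 2.2].

**Theorem 2.1.** *$\text{AVA}_{k,1}$ is NP-hard on each of $\{C_n\}$, $\{T_n\}$, $\{F_n\}$ and $\{F'_n\}$.*

*Proof.* Given a VERTEX COVER instance, form $\Gamma'$ by replacing each edge $e=xy$ with a path $x,e_1,e_2,y$. This raises the vertex cover number by exactly $|E|$ [11]. Let $n=|V(\Gamma')|$, and assign distinct arcs $a_w$ to the vertices $w$ of $\Gamma'$ as follows.

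- In $C_n$, each vertex uses its own bundle.
- In $T_n$, the vertices $e_1$ use the first bundle, the vertices $e_2$ the second, and $V$ the third.
- In $F_n$ and $F'_n$, the vertices of $V$ use $B_n$. Each edge $e$ has its own copy of $C_2$, whose two bundles are used by $e_1$ and $e_2$, respectively.

For each edge $ww'$ of $\Gamma'$, the arcs $a_w,a_{w'}$ lie in different bundles of an $s$-$t$ subgraph that is a series composition of bundles of size at least two. Reduce those two bundles to $a_w$ and $a_{w'}$, and take the scenario of the resulting subgraph. Only $\{a_w\}$ and $\{a_{w'}\}$ serve it. Hence $k=\beta+|E|$ policies suffice exactly for "yes" instances. □

### 2.2 Larger budgets

**Theorem 2.2.** *For fixed $\ell\ge3$, $\text{AVA}_{k,\ell}$ is NP-hard on $\{B_n\}$, and on $\{C_n^{r,\ell}\}$ for each $2\le r\le\ell+1$.*

*Proof.* For bundles, we reduce from TRIANGLE PARTITION. Take an arc $a_x$ for each $x\in V$, a set $S$ of $\ell-3$ further arcs, and one spare arc. For $xy\in E$, take the scenario of $S\cup\{a_x,a_y\}$. A policy serves at most three scenarios, and it serves three exactly when it consists of $S$ and the arcs of the vertices of a triangle. So $k=|E|/3$ policies suffice exactly for "yes" instances.

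For $C_n^{r,\ell}$, we reduce from VERTEX COVER with $V=[n]$ and $k=\beta$. Mark one arc in each of the $n$ bundles. Let $S_x$ consist of the direct arcs and the $r-1$ unmarked arcs of bundle $x$. For $xy\in E$, take the scenario of the network without the marked arcs of bundles $x$ and $y$. The only policies serving it are $S_x$ and $S_y$. □

These reductions also exclude every finite approximation ratio unless P = NP. In none of the networks used can $\ell$ arcs separate $s$ from $t$, and the reductions remain valid if all arcs are subdivided to obtain simple graphs.

## 3 Polynomial-time algorithm under unit interdiction budget

We first turn the problem into a hitting set problem. The algorithm then contracts nodes into the terminals one at a time, guessing which of the disappearing arcs belong to the solution. It stops when the remaining networks can be handled by linear programming. The main task is to show that only a bounded number of arcs is guessed along any branch of the recursion.

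**Relation to earlier methods.** Domination, defined below, underlies the blocker arcs of [13]. Lemma 3.3 combines the total unimodularity of multicut in directed trees (see [4]) with the idea of enumerating a few sums to restore unimodularity [2]. Jansen [8] used bounded cyclomatic number for the related problem of hitting undirected paths by vertices. The recursion is in the spirit of elimination distance [3], and chains of cycles occur as obstructions in that setting [5].

### 3.1 Traces and domination

A *trace* is a nonempty arc set that is the intersection of the arc sets of one or more $s$-$t$ paths. TRACE HITTING asks for a smallest arc set meeting every trace in a given list.

**Lemma 3.1.** *$\text{AVA}_{k,1}$ on $G$ reduces to polynomially many instances of TRACE HITTING on $G$.*

*Proof.* The optimal value is one of the numbers $Z_i(G\setminus\{a\})$. Fix such a number $\alpha$, and discard the scenarios with $Z_i(G)\ge\alpha$. For each other scenario, compute $I_i=\{a: Z_i(G\setminus\{a\})\ge\alpha\}$. This is the intersection of the paths of cost below $\alpha$ in that scenario. A value of at least $\alpha$ is attainable exactly when at most $k$ arcs meet all the sets $I_i$. If some $I_i$ is empty, it is not attainable. □

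Arc $b$ *dominates* arc $a$ if every $s$-$t$ path through $a$ uses $b$. Then every trace containing $a$ contains $b$.

Contracting a connected node set deletes the arcs inside it. The contraction is *safe* if the result is a network, every $s$-$t$ path becomes an $s$-$t$ path, and every deleted arc is dominated by a surviving arc. A safe contraction turns traces into traces and preserves the optimum of TRACE HITTING.

A node $v\ne t$ is *forked* if it has two arc-disjoint directed paths to $t$.

**Lemma 3.2.** *Safe contractions yield, in polynomial time, a network $G^*$ with an arc set $M$ such that:*

*(i) in both $G$ and $G^*$, every arc is dominated by an arc of $M$;*

*(ii) the head of each arc of $M$ is $t$ or is forked in $G^*$, and the same holds in the reverse network.*

*Proof.* Suppose distinct arcs $a,b$ dominate each other, with $a$ preceding $b$. Let $W$ consist of the nodes on directed paths from the head of $a$ to the tail of $b$. An arc entering $W$ lies on an $s$-$t$ path through $b$, and hence through $a$. It must be $a$, since otherwise its tail would lie in $W$. Similarly, only $b$ leaves $W$. So contracting $W$ into the tail of $a$ is safe.

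Repeat until domination is a partial order, and let $M$ be the set of maximal arcs. This gives (i). If the head of an arc is neither $t$ nor forked, Menger's theorem supplies a later arc dominating it. This and its mirror image give (ii). □

### 3.2 Networks with few cycles

A *piece* is a network with nonempty connected interior and no direct $s$-$t$ arc. Every network is a parallel composition of pieces and direct arcs, and each of its traces is a trace of one of these parts. In a piece, the arcs leaving $s$ are *source arcs* and the arcs entering $t$ are *sink arcs*.

**Lemma 3.3.** *For fixed $\gamma$, TRACE HITTING is polynomial-time solvable on pieces whose interior has cyclomatic number at most $\gamma$.*

*Proof.* Give each source arc its own copy of $s$ and each sink arc its own copy of $t$. The resulting graph is connected and has cyclomatic number at most $\gamma$. Fix a rooted spanning tree.

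Consider cycles formed by two internally disjoint directed paths with a common start and a common end. Such cycles with distinct starts are linearly independent over $GF(2)$: in any subfamily, the first arcs of the cycle with the topologically earliest start lie in no other member. So there are at most $\gamma$ starts, and likewise at most $\gamma$ ends. Let $X$ consist of these nodes and the endpoints of the non-tree arcs. Then $|X|\le4\gamma$.

Encode $x\in\{0,1\}^A$ by its values on the non-tree arcs and by an integer potential $\pi$. The potential is zero at the root and satisfies $x_a=\pi(v)-\pi(u)$ on each tree arc $a=(u,v)$. Enumerate $x$ on the non-tree arcs and $\pi$ on $X$. There are at most $2^\gamma(2|A|+1)^{4\gamma}$ choices. For a fixed choice, every arc $a=(u,v)$ satisfies

$$x_a=\pi(v)-\pi(u)+\delta_a$$

with a known integer $\delta_a$.

List the arcs of a trace $I$ in path order. Suppose one ends at $u$ and the next starts at $v\ne u$. Two of the paths defining $I$ leave $u$ by different arcs, and both reach $v$. Hence $u\in X$, and symmetrically $v\in X$. The sum over $I$ therefore telescopes:

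$$\sum_{a\in I}x_a=\pi(\text{last head})-\pi(\text{first tail})+\text{a known integer}.$$

So the hitting constraints and the bounds $0\le x_a\le1$ on tree arcs are difference constraints with integer right-hand sides. Together with the fixed values of $\pi$, they form a bounded, totally unimodular system [12]. Linear programming minimizes $\sum_a x_a$ over its integer points. Return the best solution over all choices. □

### 3.3 Finding chains

**Lemma 3.4.** *For all $n,w\ge1$ there is a number $q(n,w)$ with the following property. Let $t=v_0,v_1,\dots,v_p$ be distinct nodes of a network $G$, other than $s$. Suppose that for every $i$:*

- *each arc leaving $v_i$ ends at some $v_j$ with $j<i$;*
- *at most $w$ arcs go from $\{v_j:j>i\}$ to $\{v_j:j\le i\}$.*

*If at least $q(n,w)$ listed nodes are forked, then $v_1,\dots,v_p$ contains consecutive intervals $W_1,\dots,W_{n+1}$ with connected sets $X_j\subseteq W_j$ such that at least two arcs go from $X_{j+1}$ to $X_j$ for each $j\le n$. In particular, $C_n$ is a minor of $G$.*

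*Proof.* Call the arcs in the second condition the *cut at $v_i$*. For each forked listed node $u$, fix arc-disjoint directed paths $P_u,P'_u$ to $t$. Each crosses every earlier cut exactly once.

Color each triple $u,u',u''$ of forked nodes, taken in list order, with two bits. The first records whether $P_{u'}$ and $P_{u''}$ use the same arc of the cut at $u$. The second records the same for $P'_{u'}$ and $P'_{u''}$. For large $q(n,w)$, Ramsey's theorem gives forked nodes $u_0,\dots,u_{n+w+1}$, in list order, all of whose triples have the same color. The cut at $u_0$ has at most $w$ arcs, so both bits say "same."

Let $W_j$ consist of the nodes after $u_{j-1}$, up to and including $u_j$. Let $X_j$ consist of the nodes of $W_j$ on $P_{u_j},P'_{u_j},P_{u_{j+1}},P'_{u_{j+1}}$. The paths $P_{u_j}$ and $P_{u_{j+1}}$ share an arc of the cut at $u_{j-1}$, and its tail lies in $W_j$. The same holds for the primed paths. Each of the four paths meets $W_j$ in a subpath, so $X_j$ is connected. The arcs of $P_{u_{j+1}}$ and $P'_{u_{j+1}}$ in the cut at $u_j$ are distinct and go from $X_{j+1}$ to $X_j$.

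To obtain the minor, add to $X_{n+1}$ a directed path from $s$ to its last listed node. Add to $X_1$ a directed path from its first listed node to $t$. □

**Lemma 3.5.** *For each $n$ there is a number $g(n)\ge1$ such that every network with cyclomatic number above $g(n)$ has $B_n$ or $C_{2n}$ as a minor.*

*Proof.* Put $g(n)=n(q(2n,n)+1)$. While some node has exactly one outgoing arc, contract that arc. It does not join $s$ to $t$, since the network is not a single arc. The result is a network with the same cyclomatic number.

Afterwards every node other than $t$ is forked. Indeed, the topologically last node of any set avoiding $t$ sends at least two arcs out of the set.

List the nodes in reverse topological order. Every initial and every final segment is connected. If there is no $B_n$ minor, each cut of the list has fewer than $n$ arcs. All out-degrees are then below $n$, so there are at least $q(2n,n)$ interior nodes. Lemma 3.4 gives a $C_{2n}$ minor. □

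### 3.4 Pieces with many source and sink arcs

Fix $n\ge2$. Call a network *admissible* if it has none of $C_n,T_n,F_n,F'_n$ as a minor. Set

$$g=g(n),\qquad \kappa=20n^2g,\qquad \tau=\kappa^2+\kappa.$$

Consider a piece with interior $K$. The *weight* of a set $U\subseteq K$ is the number of source and sink arcs incident to it. A *branch* with *hub* $h$ is a component of $K-h$. Considering whether each of two branches contains the other's hub gives the following fact.

(∗) Two branches cover $K$, or are nested, or are disjoint with neither containing the other's hub.

Consequently, if no two branches in a family cover $K$, then the complement of their union is connected and contains the hubs of the maximal members.

A branch is *trivial* if it has at most one source arc and at most one sink arc. A *block* is a maximal 2-connected subgraph of $K$. Two nodes joined by parallel arcs count as 2-connected, but a single arc does not. A block is *essential* if it is not contained in a trivial branch together with its hub.

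**Lemma 3.6.** *Consider an admissible piece with more than $\kappa$ source arcs and more than $\kappa$ sink arcs.*

*(i) It has at most $\kappa$ essential blocks.*

*(ii) Every block $J$ of cyclomatic number above $\kappa$ has a node $h$ such that the branch at $h$ containing $J-h$ has weight at most $\kappa$.*

*Proof.* We begin with two observations. In both, we may enlarge the given sets until they partition $K$ into connected sets.

(A) *No two disjoint connected subsets of $K$, each of weight at least $2n$, are joined by $n$ or more arcs.* Otherwise one of the parts has at least $n$ source arcs. If the other has at least $n$ sink arcs, we obtain $T_n$. If not, the other has at least $n$ source arcs and the first has at least $n$ sink arcs, and we again obtain $T_n$.

(B) *There are no disjoint connected sets $X_0,\dots,X_{2n}\subseteq K$ such that consecutive sets are joined by at least two arcs and both end sets have positive weight.* If one end has a source arc and the other a sink arc, we obtain $C_n$. Otherwise, by symmetry, both ends have source arcs. Some $X_j$ has a sink arc and is at least $n$ steps from one end, which again gives $C_n$.

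*Proof of (i).* Root $K$ at a node of positive weight. For each essential block $J$, let $h_J$ be its node nearest the root, and let $U_J$ be the branch at $h_J$ containing $J-h_J$. These branches are distinct and nontrivial, and each has at least two arcs to its hub. They avoid the root, so by (∗) any two are nested or disjoint.

Suppose $4n$ of them are pairwise disjoint. By symmetry, $2n$ of these have at least two source arcs each. Choose $n$ of those that together carry at most half of all sink arcs. The rest of $K$ is connected and has at least $n$ sink arcs. Contracting the rest, and each chosen branch, gives $F_n$.

Suppose instead that $U_1\supsetneq\dots\supsetneq U_{2n}$ is a chain. The sets

$$K\setminus U_1,\quad U_1\setminus U_2,\quad\dots,\quad U_{2n-1}\setminus U_{2n},\quad U_{2n}$$

are connected. The hub of $U_j$ lies in the $j$-th set and has at least two arcs to the next set. This contradicts (B).

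Hence there are fewer than $4n\cdot2n\le\kappa$ essential blocks.

*Proof of (ii).* Deleting the arcs of $J$ splits $K$ into components $K_v$, one for each node $v$ of $J$. Let $\omega(v)$ be the weight of $K_v$, and extend $\omega$ additively. Lemma 3.5 with (A) and (B) gives:

(C) *Let $P,Q\subseteq J$ be disjoint and connected, with $\omega(P),\omega(Q)\ge2n$. If the contracted graph $J/P/Q$ can be oriented as a network from $P$ to $Q$, then its cyclomatic number is at most $g$.*

We also use $st$-numberings [9]: the nodes of a 2-connected graph can be ordered, with any prescribed distinct first and last nodes, so that every other node has an earlier and a later neighbor. Orienting the edges along this order gives a network.

Let $h$ maximize $\omega$, and suppose for contradiction that $\omega(J-h)>\kappa$. By (C) applied to single nodes, every $v\ne h$ has $\omega(v)<2n$.

Take an $st$-numbering starting at $h$. Let $P$ be the shortest initial segment and $Q$ the shortest final segment with $\omega$-value at least $2n$. Both are connected. Since $\omega(P-h)<4n$ and $\omega(Q)<4n$, they are disjoint. By (C), $J/P/Q$ has cyclomatic number at most $g$.

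The nodes outside $P\cup Q$ have degree at least two. By the degree-sum formula, at most $2g$ of them have larger degree. Suppressing the others leaves at most $2g+2$ nodes and $3g+1$ edges. So the degree-two nodes outside $P\cup Q$ form at most $3g+1$ paths. Their total $\omega$-value exceeds

$$\kappa-8n-4ng\ \ge\ 6n(3g+1).$$

One path thus has value above $6n$, and it splits into two subpaths $P',Q'$ of value at least $2n$ each. Contracting these only suppresses nodes of degree two. So $J/P'/Q'$ is 2-connected and has the same cyclomatic number as $J$. This contradicts (C). □

Call a block *large* if it is essential and has cyclomatic number above $\kappa$.

**Lemma 3.7.** *TRACE HITTING is polynomial-time solvable on the pieces of Lemma 3.6 that have no large block.*

*Proof.* Let $U$ be a trivial branch with hub $h$, and let $(u,v)$ be an arc inside $U\cup\{h\}$. If there is no directed path from $h$ to $u$ (a path of length zero counts), the source arc of $U$ dominates $(u,v)$. Otherwise, by acyclicity, $v$ cannot reach $h$, and the sink arc of $U$ dominates $(u,v)$. Moreover, each $s$-$t$ path that meets $U\cup\{h\}$ does so in a subpath. Contracting this set is therefore safe.

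No two trivial branches cover $K$, so by (∗) we may contract every maximal one into its hub. Only the essential blocks remain. The interior now has cyclomatic number at most $\kappa^2$, and Lemma 3.3 applies. □

### 3.5 The algorithm

Replace the admissible input network by the network of Lemma 3.2, still called $G$, and fix its set $M$.

An interior node of a piece is *last* if all its outgoing arcs end at $t$, and *first* if all its incoming arcs start at $s$. To *eliminate* it is to contract it into $t$ or into $s$, respectively. The result is a network, and $s$-$t$ paths become $s$-$t$ paths. Nodes and arcs keep their names. All pieces arising in this way are minors of $G$, and so are admissible.

For a piece $H$ as in Lemma 3.6, choose for each large block a branch given by part (ii). Let $U(H)$ be the union of these *chosen branches*. Its weight is at most $\kappa^2$.

Every branch $U$ contains a first or last node. If some node of $U$ cannot reach the hub, following interior arcs forward from it leads to a last node in $U$. Otherwise no node of $U$ is reachable from the hub, and following interior arcs backward leads to a first node in $U$.

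Algorithm 1 takes a piece $H$ with interior $K$, a list $\mathcal I$ of its traces, and a node set $Y$ called the *anchor*. We run it on each piece of $G$ with $Y=\emptyset$, and add the direct arcs that are listed traces. All choices of nodes and branches follow a fixed rule independent of $\mathcal I$.

**Algorithm 1** SOLVE$(H,\mathcal I,Y)$

1. If $Y=\emptyset$ and $H$ has at most $\tau$ sink arcs, let $v$ be a last node and go to Step 5.
2. If $Y=\emptyset$ and $H$ has at most $\tau$ source arcs, let $v$ be a first node and go to Step 5.
3. If $H$ has no large block, return an optimal solution by Lemma 3.7.
4. Let $v$ be a first or last node in $U(H)$. If $Y=\emptyset$, set $Y\leftarrow K\setminus U(H)$.
5. Eliminate $v$, and let $D$ be the set of arcs that disappear.
6. For each $S\subseteq D\cap M$:
   - Discard the traces met by $S$, and delete $D$ from the others. Skip $S$ if one becomes empty.
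   - Call SOLVE on each resulting piece with its traces. Pass $Y$ to the piece containing it and $\emptyset$ to the others. Skip $S$ if a call fails.
   - Form a candidate from $S$, the returned sets, and the direct arcs that are now listed traces.
7. Return a smallest candidate, or fail if there is none.

**Lemma 3.8.** *Algorithm 1 is well defined. If a call on $H$ executes Step 4, then all nodes eliminated in that call and its descendants lie in $U(H)$.*

*Proof.* A piece reaching Step 3 with $Y=\emptyset$ satisfies the hypotheses of Lemma 3.6. We show that the following invariant holds after every execution of Step 4: the anchor is disjoint from $U(H)$, and it has more than $\kappa$ source arcs and more than $\kappa$ sink arcs. It holds when the anchor is created, because $\tau=\kappa^2+\kappa$.

Assume it for $H$. The weight of $K$ exceeds $2\kappa$, so no two branches that are chosen or trivial cover $K$. In particular, $K\setminus U(H)$ is connected. After the elimination it lies in one piece $H'$, and the interiors of all other pieces lie in $U(H)$. The anchor keeps its source and sink arcs, so Lemma 3.6 applies to $H'$. Both the invariant and the lemma follow by induction once we prove

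$$U(H')\subseteq U(H).$$

Let $J'$ be a large block of $H'$. It lies in a block $J$ of $H$ with cyclomatic number above $\kappa$. We claim that $J\subseteq U\cup\{h\}$ for a maximal chosen branch $U$ of $H$ with hub $h$. This is clear if $J$ is essential.

Otherwise $J\subseteq U_0\cup\{h_0\}$ for a trivial branch $U_0$ with hub $h_0$. This branch contains no chosen branch, because large blocks are essential. If it lies in a chosen branch, the claim holds. In the remaining case, (∗) shows that $U_0\cup\{h_0\}$ avoids $U(H)$. Then $U_0$ is still a trivial branch in $H'$, which is impossible because $J'$ is essential. The claim follows.

Now let $U'$ be the chosen branch of $J'$, with hub $h'\in J'$. If $h'=h$, then $U'\subseteq U$. Otherwise $h'\in U$. If in this case $U'\not\subseteq U$, then $U'$ contains $h$, and hence the whole connected set $K\setminus U(H)$. It thus contains the anchor and has weight above $\kappa$, a contradiction. □

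**Lemma 3.9.** *Along any sequence of nested calls, the sizes of the sets $D\cap M$ sum to at most $d:=2\tau\,q(n,\tau)$.*

*Proof.* Let $v_1,\dots,v_p$ be the nodes contracted into $t$ along the sequence, in order, and put $v_0=t$. Every arc of $G$ leaving $v_i$ ends at an earlier node of this list.

Let $H$ be the piece in which $v_{i+1}$ is eliminated. The arcs from $\{v_j:j>i\}$ to $\{v_j:j\le i\}$ are sink arcs of $H$. If Step 1 was used, there are at most $\tau$ of them. If Step 4 was used, their tails lie in $U(H)$ by Lemma 3.8, so there are at most $\kappa^2\le\tau$.

Since $G$ has no $C_n$ minor, Lemma 3.4 shows that fewer than $q(n,\tau)$ listed nodes are forked in $G$. By Lemma 3.2, each arc of $M$ that disappears in these eliminations ends at $t$ or at a forked listed node. Each such node receives at most $\tau$ of these arcs, so there are at most $\tau q(n,\tau)$ in total. The same bound holds for contractions into $s$, by reversing all arcs. □

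**Theorem 3.1.** *For fixed $n$, $\text{AVA}_{k,1}$ is polynomial-time solvable on networks with none of $C_n,T_n,F_n,F'_n$ as a minor.*

*Proof.* Every set returned by Algorithm 1 meets all the given traces. If some $S^*\subseteq M$ meets them, the call returns a set of size at most $|S^*|$. This follows by induction, taking $S=S^*\cap D$ in Step 6. By Lemma 3.2, some optimal solution lies in $M$. So the algorithm solves TRACE HITTING.

The pieces in the recursion do not depend on the guesses $S$. There are at most $|N|$ of them, since each either eliminates a node that is eliminated nowhere else or ends the recursion on a nonempty interior. By Lemma 3.9, each is visited at most $2^d$ times. Apart from recursive calls, a visit takes polynomial time. Lemma 3.1 completes the proof. □

Theorems 2.1 and 3.1 prove Theorem 1.1.

## 4 Polynomial-time algorithms for larger budgets

Replacing an arc of a policy by a dominating arc destroys at least the same paths. We use this in both proofs below.

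**Theorem 4.1.** *For fixed $\ell\ge3$ and $n\ge2$, $\text{AVA}_{k,\ell}$ is polynomial-time solvable on networks that have neither $B_n$ nor any $C_n^{r,\ell}$, $2\le r\le\ell+1$, as a minor.*

*Proof.* If at most $\ell$ arcs separate $s$ from $t$, they form an optimal policy. Otherwise, take $G^*$ and $M$ from Lemma 3.2, and fix $\ell+1$ arc-disjoint $s$-$t$ paths in $G^*$, called *lanes*. We show that $|M|$ is bounded in terms of $n$ and $\ell$. We can then enumerate all families of policies contained in $M$ and evaluate them in $G$.

List the nodes of $G^*-s$ in reverse topological order. As there is no $B_n$ minor, each cut of the list and each in-degree is below $n$. If $M$ is large, there are therefore many forked nodes. Lemma 3.4 then gives intervals $W_1,\dots,W_z$ and sets $X_1,\dots,X_z$, with $z$ as large as we wish.

For $0\le a<b\le z$, consider the subgraph induced by $W_{a+1}\cup\dots\cup W_b$. Let $Y_{a,b}$ be its component containing $X_{a+1}\cup\dots\cup X_b$. Color $\{a,b\}$ by the set of lanes that meet $Y_{a,b}$. Ramsey's theorem gives $a_0<\dots<a_{n+1}$ all of whose pairs have the same color $\Lambda$. Put

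$$Y_j=Y_{a_{j-1},a_j},\qquad W=W_{a_0+1}\cup\dots\cup W_{a_{n+1}},\qquad r=\max\{2,|\Lambda|\}.$$

A lane in $\Lambda$ meets the interval defining $Y_j$ in a subpath, which lies in $Y_j$. It therefore has an arc from $Y_{j+1}$ to $Y_j$ for each $j\le n$. The sets $X_i$ also supply two such arcs. So consecutive sets $Y_j$ are joined by at least $r$ arcs.

Add to $Y_1$ all nodes listed before $W$. Add to $Y_{n+1}$ the node $s$, all nodes listed after $W$, and all nodes of $W$ on lanes outside $\Lambda$. The sets remain disjoint. They remain connected, because the first listed node of $Y_1$ has an arc to a node before $W$, and the last listed node of $Y_{n+1}$ has an arc from $s$ or from a node after $W$.

Each lane outside $\Lambda$ now has an arc from $Y_{n+1}$ to $Y_1$, and there are at least $\ell+1-r$ such lanes. Hence $C_n^{r,\ell}$ is a minor, a contradiction. □

**Theorem 4.2.** *$\text{AVA}_{k,2}$ is polynomial-time solvable on extension-parallel graphs.*

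*Proof.* Split the graph into pieces and direct arcs. Each part has a single arc leaving $s$ or a single arc entering $t$. Fix such an arc, the *gate* of the part. It dominates the whole part, so we may assume that policies consist of gates.

For a threshold $\alpha$, let $S_i$ be the set of gates whose parts contain an $s$-$t$ path of cost below $\alpha$ in scenario $i$. A policy achieves $\alpha$ in that scenario exactly when it contains $S_i$. If some $|S_i|>2$, the threshold is unattainable.

Otherwise, let $p_2$ be the number of distinct two-element sets $S_i$. Each of these must be a policy. Let $p_1$ be the number of distinct one-element sets $S_i$ contained in none of them. These can be paired arbitrarily, so $\alpha$ is attainable exactly when $p_2+\lceil p_1/2\rceil\le k$. It remains to test the $O(m|A|^2)$ values $Z_i(G\setminus A')$ with $|A'|\le2$. □

Theorems 2.2 and 4.1 prove Theorem 1.2. Since bundles are extension-parallel, Theorems 2.2, 3.1 and 4.2 prove Theorem 1.3.

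## 5 Conclusion

We have classified $\text{AVA}_{k,\ell}$ on all minor-closed classes of acyclic networks for every fixed budget $\ell\ne2$, and on extension-parallel graphs for every fixed budget.

It is asked in [13] whether the greedy algorithm given there has an approximation guarantee on larger classes. For minor-closed classes it has none. Any such class with a member that is not extension-parallel contains $C_2$. Let the bundles of $C_2$ be $\{a,a'\}$ and $\{b,b'\}$, and take $k=\ell=1$. Give $(a,a',b,b')$ the costs $(0,\Delta+1,0,\Delta)$ in one scenario and $(1,1,0,\Delta)$ in another. The greedy algorithm treats the first scenario, deletes $a$, and obtains value $1$. Deleting $b$ gives value $\Delta$.

Our results leave open the full classification for $\ell=2$ and the case of graphs with directed cycles. Also, the degree of the polynomial in Theorem 3.1 depends on $n$ through Ramsey's theorem, and we do not know whether it can be made independent of $n$.

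## References

[1] M. O. Ball, B. L. Golden, and R. V. Vohra, *Finding the most vital arcs in a network*, Operations Research Letters, 8 (1989), pp. 73–76.

[2] J. J. Bartholdi III, J. B. Orlin, and H. D. Ratliff, *Cyclic scheduling via integer programs with circular ones*, Operations Research, 28 (1980), pp. 1074–1085.

[3] J. Bulian and A. Dawar, *Graph isomorphism parameterized by elimination distance to bounded degree*, Algorithmica, 75 (2016), pp. 363–382.

[4] M.-C. Costa, L. Létocart, and F. Roupin, *Minimal multicut and maximal integer multiflow: A survey*, European Journal of Operational Research, 162 (2005), pp. 55–69.

[5] D. Dekker and B. M. P. Jansen, *Kernelization for feedback vertex set via elimination distance to a forest*, arXiv:2206.04387, 2022.

[6] M. R. Garey and D. S. Johnson, *Computers and Intractability: A Guide to the Theory of NP-Completeness*, W. H. Freeman, 1979.

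[7] I. Holyer, *The NP-completeness of some edge-partition problems*, SIAM Journal on Computing, 10 (1981), pp. 713–717.

[8] B. M. P. Jansen, *On structural parameterizations of Hitting Set: Hitting paths in graphs using 2-SAT*, arXiv:1507.05890, 2015.

[9] A. Lempel, S. Even, and I. Cederbaum, *An algorithm for planarity testing of graphs*, in Theory of Graphs (Rome, 1966), Gordon and Breach, 1967, pp. 215–232.

[10] I. Milchtaich, *Network topology and the efficiency of equilibrium*, Games and Economic Behavior, 57 (2006), pp. 321–346.

[11] S. Poljak, *A note on stable sets and colorings of graphs*, Commentationes Mathematicae Universitatis Carolinae, 15 (1974), pp. 307–309.

[12] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.

[13] L. G. Wrabetz, J. Lamperski, and O. A. Prokopyev, *The k-adaptive ℓ-most-vital-arcs problem*, preprint, March 24, 2026.
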